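# The Price of Adaptive Sampling Requirements in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning algorithm written for a generative model can be run online by passing its requests to a sample collection strategy, such as GOSPRL (Tarbouriech et al., 2021). The requests may be adaptive. We determine how close any strategy can then come to the fastest policy for collecting the same samples. In communicating MDPs with $S$ states, $A$ actions and diameter $D$, the optimal competitive ratio is $\Theta(\min\{D,S,\sqrt{SA}\})$. The lower bound holds in a known deterministic MDP, for arbitrarily large requirements that could be met without wasting a single step. The upper bound holds in unknown MDPs. We also identify the leading constant: for $1\ll A\ll S$ and large $D$, the ratio is $(1+o(1))\sqrt{SA/2}$. On an explicit family of MDPs, our upper and lower bounds on the ratio differ by at most $1/(4S)$.

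## 1 Introduction

Many reinforcement learning (RL) algorithms assume a *sampling oracle* ($\mathcal{SO}$), which returns a transition from any state-action pair on demand. An online agent has to travel to each pair instead. Tarbouriech, Pirotta, Valko and Lazaric [1] proposed to separate the two concerns: an $\mathcal{SO}$-based algorithm issues sampling requirements, and a general-purpose strategy collects them. Their strategy, GOSPRL, accepts requirements that change with the data. If these stay below an unknown vector $\bar b$ with total $\bar B$, it stops within $\widetilde O(\bar BD+D^{3/2}S^2A)$ steps.

A lower bound in [1] shows that $D$ steps per sample can be necessary. It uses MDPs in which *every* policy is slow, so it does not say whether a strategy can be fast when the requested samples are cheap. Indeed, [1, Sect. 3.2] asks whether a learner can approach the *exact-optimal* policy, which minimizes the total collection time. We answer this question for adaptive requirements. Write $\mathrm{OPT}$ for the exact-optimal time to collect $\bar b$.

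- **Lower bound.** Every strategy can be forced to spend $\Omega(\min\{D,S,\sqrt{SA}\})\cdot\mathrm{OPT}$ steps, even with known deterministic dynamics and $\mathrm{OPT}=\bar B$. In particular, when $D\le\min\{S,\sqrt{SA}\}$, the term $\bar BD$ of GOSPRL is unavoidable even for samples that fit in a trajectory of length $\bar B$.
- **Matching upper bound.** In any unknown communicating MDP, a learner can approach the ratio $\min\{D+1,\,S,\,\sqrt{SA/2}+\frac12\}$. Each of the three terms has the correct leading constant as $A$ grows. In contrast, the greedy strategy that GOSPRL targets loses a factor $D$ already with two states.
- **Small burn-in.** A simpler learner attains the optimal order, up to logarithms, with additive term $\widetilde O(DS^2A)$. Its guarantee implies both bounds of [1, Thm. 1].

**Related work.** For requirements *fixed in advance*, collection time has been related to a minimum-flow program by Al-Marjani et al. [2] in episodic MDPs and by Wang [3] along one trajectory. Their leading terms are within logarithmic factors of the flow value. Our lower bound shows that such guarantees cannot extend to adaptive requirements. Our second learner uses inverse-count rewards and a gain-normalized regret inequality, both of which appear in [3]. That work treats decreasing rewards, and we prove the version we need.

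Our problem is a relative of online and universal set cover [4, 5], where square-root ratios and the idea of mixing bulk coverage with individual service are familiar. For example, universal set cover on $n$ elements has ratio between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ [5]. Those results do not give sharp constants, and do not involve navigation or learning. Our sharp bound combines the Kiefer–Wolfowitz optimality argument [6], the Lovász–Schrijver matrix relaxation [7] and a perceptron-style potential. The resulting rule is close in spirit to posterior matching [8].

## 2 Problem Definition

We consider a finite reset-free MDP $M$ with $S$ states, at most $A$ actions per state, and $n\le SA$ state-action pairs. A pair $i$ has state $s(i)$ and next-state distribution $p_i$, and $p_ih$ denotes the mean of a function $h$ under $p_i$. Let $D_{ss'}$ be the minimal expected time from $s$ to $s'$, with $D_{ss}=0$. Set $D_{s'}:=\max_sD_{ss'}$ and $D:=\max\{1,\max_{s'}D_{s'}\}$.

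After $t\ge0$ steps, the agent has visit counts $N_t\in\mathbb N^n$ and receives a requirement $b_t\in\mathbb N^n$, which may depend on the history. The *collection time* is
$$\tau:=\min\{t\ge0:N_t\ge b_t\},$$
where vectors are compared coordinatewise. We keep the two assumptions of [1].

**Assumption 1.** $M$ is communicating, that is, $D<\infty$.

**Assumption 2.** There is an unknown $\bar b\in\mathbb N^n$ with $b_t\le\bar b$ for all $t$. We write $\bar B:=\|\bar b\|_1$.

Let $\mathrm{OPT}(b)$ be the minimal expected time to reach $N_t\ge b$, over history-dependent policies that know $p$ and $b$.

**Definition 1.** An algorithm with confidence input $\delta$ is *$\rho$-competitive* on $M$ if, for each $\delta\in(0,1)$, there is a constant $c(M,\delta)$ such that every requirement sequence satisfying Asm. 2 has
$$\mathbb P\big(\tau\le\rho\,\mathrm{OPT}(\bar b)+c(M,\delta)\big)\ge1-\delta .$$
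The *price of adaptivity* $\rho^\star(S,A,D)$ is the infimum of the $\rho$ for which one algorithm, not given $p$, is $\rho$-competitive on all MDPs with at most $S$ states, at most $A$ actions per state and diameter at most $D$.

The additive constant absorbs any one-off cost of learning the dynamics.

A *flow* is a probability vector $y$ on pairs such that $\sum_iy_i\,(p_ih-h(s(i)))=0$ for all $h$. Let $\Lambda$ be the set of flows, and define
$$\varphi(b):=\min\{\theta\ge0: b\le\theta y\text{ for some }y\in\Lambda\},\qquad R_i:=1+\sum_{s'}p_i(s')D_{s's(i)},\qquad U(b):=\sum_iR_ib_i .$$
The function $\varphi$ is the minimum-flow cost of [2, 3]. It is monotone, homogeneous and subadditive. The function $U$ charges a separate round trip for every sample. The following elementary facts are proved in App. A.

**Lemma 1.** For each pair $i$ there is a flow $y^i$ with $y^i_i=1/R_i\ge1/(D+1)$. Moreover,
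$$\max_iR_ib_i\le\varphi(b)\le U(b)\le\min\{D+1,S\}\,\varphi(b),\qquad\varphi(b)\le\mathrm{OPT}(b)+D .$$

## 3 A Lower Bound for $\mathcal{SO}$ Simulation

**Definition 2.** An MDP is *$\rho$-hard with $L$ requests* if, for every $m\ge2$, there is a finite family of requirement sequences with the following properties. Each sequence raises $L$ coordinates from $0$ to $m$ and has $\mathrm{OPT}(\bar b)=\bar B=mL$. For every randomized algorithm, even one that knows the MDP, $m$ and the family:

1. some sequence has $\mathbb E[\tau]\ge(1-\frac1m)\rho\cdot mL$;
2. if $\mathbb P(\tau\le t)\ge1-\delta$ for all the sequences, then $t\ge\big((1-\frac1m)\rho-\delta(L+1)\big)\cdot mL$.

Letting $m\to\infty$ and then $\delta\to0$ shows that no algorithm is $\rho'$-competitive on such an MDP for any $\rho'<\rho$.

**Theorem 1.** There are deterministic communicating MDPs with the following properties.

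**(a)** For all integers $L,W\ge1$ and $A\ge2$, there is one with at most $LW$ states, $A$ actions and diameter at most $\max\{1,\,L-1+\min\{L,\lceil\log_AW\rceil\}\}$ that is $\rho$-hard with $L$ requests, where
$$\rho=\Big(\frac{A}{(A-1)L}+\frac1{AW}\Big)^{-1}.$$

**(b)** For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $A\ge2$ and $S\ge CA$. There is one with at most $S$ states, $A$ actions and diameter at most $4\sqrt{SA}$ that is $\rho$-hard with at most $2\sqrt{SA}$ requests, where
$$\rho=(1-\varepsilon)\sqrt{S(A-1)/2}.$$

**(c)** For every $S\ge2$, there is one with $S$ states and $n=S(S+1)/2$ pairs that is $\rho$-hard with $S$ requests, where
$$\rho=\tfrac12(S+1)=\tfrac12\big(1+\sqrt{2n-S}\big).$$

**Proof idea** (details in App. B). The MDP is a layered graph closed into a loop. A random lap is revealed one edge at a time, and each edge must be sampled $m$ times before the next is revealed. In hindsight, $m$ laps suffice. Online, the agent must guess the rest of the lap while it serves the current edge. Wide layers make guessing ineffective but use up states. The extremal examples let the width grow linearly along the loop, because the agent has had more time to prepare for later layers.

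The lap need not be a secret of the $\mathcal{SO}$-based algorithm. Suppose rewards are independent and uniform on $[0,1]$. Fix the first edge, and read each later action from unused digits of the latest reward when the preceding request is met. The rule generating the requirements is then public, and the same proof applies with $\bar b$ equal to the final requirement.

## 4 Online Learning with the Optimal Ratio

The greedy strategy targeted by GOSPRL heads for the nearest under-sampled pair. Take two states, each with an action *stay* and an action that switches state with probability $1/D$. Request one more sample of *stay* at each state in turn. Greedy pays $D+1$ steps in expectation for each sample after the first, whereas $\mathrm{OPT}\le\bar B+D$. A better strategy must collect samples that have not been requested yet.

### 4.1 The SBS Algorithm

Suppose first that $p$ is known. We build a *table* $(x^i)_i$ of flows, and follow $x^i$ while serving pair $i$.

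Let $\mathcal V:=\operatorname{span}\Lambda$. Let $\mathcal G$ be the set of symmetric positive semidefinite $n\times n$ matrices whose columns are nonnegative multiples of flows and whose entries sum to $1$. Define
$$G\in\arg\max_{G\in\mathcal G}\Big\{\ln\det(G|_{\mathcal V})+\sum_i\ln G_{ii}\Big\},\qquad\mu:=G\mathbf 1,\qquad x^i:=Ge_i/\mu_i .\tag{1}$$
This is a convex program of polynomial size. If $G=\mathbb E[YY^\top]$ for a random flow $Y$, then $x^i=\mathbb E[Y_iY]/\mathbb E[Y_i]$. Thus $x^i$ averages flows in proportion to how often they visit $i$, and we call the rule *size-biased service* (SBS).

Consider a finite sequence of pairs $i_k$ and durations $u_k>0$, and let $F_k:=\sum_{l\le k}u_lx^{i_l}$. Call the sequence *$b$-admissible* if $F_k(i_k)\le b_{i_k}$ for every $k$.

**Lemma 2.** For the table (1) and every $b\in\mathbb R_+^n$, each $b$-admissible sequence satisfies
$$\sum_ku_k\le\rho_0\,\varphi(b),\qquad\rho_0:=\tfrac12\big(1+\sqrt{2n-S+1}\big).$$
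For the table $x^i=y^i$, the same holds with $\min\{D+1,S\}$ in place of $\rho_0$.

**Proof idea** (details in App. C). By symmetry of $G$, the accumulated flow is the gradient of a quadratic potential. Admissibility bounds this potential from above. The optimality conditions of (1) turn that bound into a bound on time, for all $b$ at once.

When $p$ is unknown, SBS first estimates it using the algorithm ALT of Sect. 4.3. Set $\gamma:=\varepsilon/8$ and
$$\kappa(\Delta):=\frac{\gamma}{n(\Delta+1)},\qquad H(\Delta):=\Big\lceil\frac{4\Delta^2}{\kappa(\Delta)^2}\Big\rceil,\qquad\beta_\delta(N):=(S+2)\ln(N+1)+\ln\frac{2n}\delta .$$

> **Algorithm 1: SBS$(\varepsilon,\delta)$.**
>
> **Step 1.** Use one run of ALT$(\delta/2)$ to obtain $2^r$ samples of every pair, for $r=1,2,\dots$ in turn. Let $\hat p$ be the empirical kernel of the first $2^r$ samples and $\hat D$ its diameter. Stop when $\Delta:=2\hat D$ is finite and $\sqrt{2\beta_{\delta/2}(2^r)/2^r}\le1/H(\Delta)$.
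>
> **Step 2.** For $\hat p$, compute whichever table $(x^i)$ has the better guarantee in Lem. 2, and the flows $\hat y^i$ of Lem. 1.
>
> **Step 3.** While some pair $i$ is under-sampled, let $x:=(1-\gamma)x^i+\frac\gamma n\sum_j\hat y^j$ and run the policy $\pi_x(a|s)\propto x(s,a)$ for $H(\Delta)$ steps.

### 4.2 Sample Complexity Guarantee of SBS

**Theorem 2.** Let $\varepsilon,\delta\in(0,1)$. Under Asm. 1 and 2, with probability at least $1-\delta$, SBS satisfies
$$\tau\le(1+\varepsilon)\min\Big\{D+1,\ S,\ \tfrac12\big(1+\sqrt{2n-S+1}\big)\Big\}\,\mathrm{OPT}(\bar b)+\mathrm{poly}\big(n,D,\tfrac1\varepsilon,\ln\tfrac1\delta\big).$$

The proof is in App. E. Together with Thm. 1, it gives our main conclusion.

**Corollary 1.** For all integers $S,A,D\ge2$,
$$\tfrac14\big\lfloor\min\{D/2,\,S,\,\sqrt{SA}\}\big\rfloor\ \le\ \rho^\star(S,A,D)\ \le\ \min\big\{D+1,\ S,\ \sqrt{SA/2}+\tfrac12\big\}.$$
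Moreover, as $A\to\infty$:

- $\rho^\star\sim\sqrt{SA/2}$ if $S/A\to\infty$ and $D\ge4\sqrt{SA}$;
- $\rho^\star\sim S$ if $A/S\to\infty$ and $D\ge S$;
- $\rho^\star\sim D$ if $D\to\infty$ and $D=o(\min\{S,\sqrt{SA}\})$.

*Proof.* The upper bound follows from Thm. 2. For the general lower bound, apply Thm. 1(a) with $L=\lfloor\min\{D/2,S,\sqrt{SA}\}\rfloor$ and $W=\lfloor S/L\rfloor$. Then $AW\ge AS/(2L)\ge L/2$, so $\rho\ge L/4$.

The first limit follows from Thm. 1(b). The second follows from Thm. 1(a) with $L=S$ and $W=1$. For the third, take $W=\min\{D,\lfloor S/D\rfloor\}$ and $L=D-\lceil\log_2W\rceil$, so that $L\sim D$ and $AW/L\to\infty$. ∎

**Interpretation.** The factor $D$ in the guarantee of GOSPRL can be replaced by $\min\{D,S,\sqrt{SA}\}$, with $\mathrm{OPT}$ as the benchmark, and by nothing of smaller order. Knowing the dynamics does not change this order. On the MDPs of Thm. 1(c), the best ratio lies between $\frac12(1+S)$ and $\frac12(1+\sqrt{S^2+1})$, so the formula for $\rho_0$ is exact to within $1/(4S)$.

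### 4.3 Reducing the Burn-In

The additive polynomial in Thm. 2 has high degree. The next algorithm gives up the sharp constant in exchange for a small additive term. Let $\mathrm{Hel}(q,q'):=\sum_s(\sqrt{q(s)}-\sqrt{q'(s)})^2$ and $N^+:=\max\{1,N\}$.

> **Algorithm 2: ALT$(\delta)$.** Stage $k\ge0$ consists of the steps $2^{k-1}<t\le2^k$. An *epoch* ends when its stage ends, or when the count of the pair just played becomes a power of two (including $1$). At the start of each epoch, with current counts $N$ and empirical kernel $\hat p$:
>
> **Step 1.** If $k$ is odd (*prefetching*), set $r(j):=1/N^+(j)$ for all $j$. If $k$ is even (*service*), choose an under-sampled pair $i$ and set $r(j):=\mathbb 1\{j=i\}$.
>
> **Step 2.** Let $\mathcal Q_j$ be the set of distributions $q$ with $N(j)\,\mathrm{Hel}(\hat p_j,q)\le\beta_\delta(N(j))$. Find a scalar $g$ and a vector $h$ such that, for all $s$,
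> $$g+h(s)=\max_{j:\,s(j)=s}\ \max_{q\in\mathcal Q_j}\ \{r(j)+qh\}.\tag{2}$$
>
> **Step 3.** Play maximizing actions until the epoch ends. Halt as soon as $N_t\ge b_t$.

Step 2 is optimistic planning in the style of UCRL2 [9].

**Theorem 3.** Under Asm. 1 and 2, with probability at least $1-\delta$, ALT satisfies
$$\tau=\widetilde O\Big(\min\big\{U(\bar b),\ \sqrt n\,\varphi(\bar b)\big\}+DSn\Big),$$
where $\widetilde O$ hides logarithms of $n$, $D$, $\bar B$ and $1/\delta$. In particular,
$$\tau=\widetilde O\Big(\min\Big\{\sum_{s,a}(D_s+1)\,\bar b(s,a),\ \ \min\{D,S,\sqrt{SA}\}\,\mathrm{OPT}(\bar b)\Big\}+DS^2A\Big).$$

**Proof idea** (details in App. D). After $T$ steps of prefetching, only about $n\varphi(\bar b)/T$ pairs can still be below $\bar b$. Serving any one of them costs about $\varphi(\bar b)$ at most. Service can therefore fill a stage of length $T$ only if $T^2\lesssim n\varphi(\bar b)^2$.

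The good events in Thm. 2 and 3 do not involve $\bar b$. Both bounds therefore also hold in hindsight, with the random vector $\bar b=\sup_{t\le\tau}b_t$, whenever it is finite.

## 5 Conclusion

Adaptive requirements prevent any collection strategy from matching the exact-optimal policy. The loss is $\Theta(\min\{D,S,\sqrt{SA}\})$, and it persists after the dynamics have been learned.

Two questions remain open here. For fixed $A$ and large $S$ and $D$, we locate $\rho^\star/\sqrt S$ only between $\frac12\sqrt{2A-2}$ and $\frac12\sqrt{2A-1}$. We also do not know whether the sharp constant is compatible with the additive term of Thm. 3, which we do not claim is optimal.

# Appendix

## A Proof of Lemma 1

Consider a trajectory of finite expected length that stops in its starting state. Summing $h(s_{t+1})-h(s_t)$ along it shows that its expected counts, divided by its expected length, form a flow.

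Playing $i$ and then returning optimally to $s(i)$ gives the flow $y^i$. Collecting $b$ and then returning to the initial state gives $\varphi(b)\le\mathrm{OPT}(b)+D$. Since $\sum_iR_ib_iy^i\ge b$, we have $\varphi(b)\le U(b)$.

Fix a state $s$ and let $h:=D_{\cdot\,s}$. The quantity $1+p_ih-h(s(i))$ is nonnegative for every $i$, equals $R_i$ when $s(i)=s$, and has mean $1$ under every flow $y$. Hence $\sum_{i:s(i)=s}R_iy_i\le1$, and so
$$\sum_{i:\,s(i)=s}R_ib_i\le\varphi(b).$$
This gives $\max_iR_ib_i\le\varphi(b)$ and $U(b)\le S\varphi(b)$. Finally, $U(b)\le(D+1)\|b\|_1\le(D+1)\varphi(b)$. ∎

## B Proof of Theorem 1

### B.1 Reduction to a linear program

A *loop* with $L$ layers is a deterministic MDP with the following structure. Layer $1$ contains only the initial state. Every action in layer $k<L$ leads to layer $k+1$, and every action in layer $L$ leads to the initial state. All states are reachable. The diameter is at most $2L-1$.

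Let $\omega=(\omega_1,\dots,\omega_L)$ be the pairs visited in one lap with independent uniform actions.

**Lemma 3.** Suppose that $\mathbb P(\omega_k=i\mid\omega_1,\dots,\omega_j)\le q_{jk}$ for all $j<k$ and all pairs $i$, and set $q_{kk}:=1$. Suppose also that every $z\in\mathbb R_+^L$ satisfying
$$\sum_{j\le k}q_{jk}z_j\ge1\qquad(k=1,\dots,L)\tag{3}$$
has $\sum_jz_j\ge\rho$. Then the loop is $\rho$-hard with $L$ requests.

*Proof.* For each lap $\omega$, let $t_0:=0$, and let $t_j$ be the first time at which each of $\omega_1,\dots,\omega_j$ has $m$ visits. Define
$$b_t:=m\sum_{l\le j}e_{\omega_l}\quad\text{for }t_{j-1}\le t<t_j,\qquad b_t:=\bar b:=m\sum_{l\le L}e_{\omega_l}\quad\text{for }t\ge t_L .$$
Then $\tau=t_L$. Following $\omega$ for $m$ laps shows that $\mathrm{OPT}(\bar b)=\bar B=mL$.

Draw $\omega$ at random and let $T_j:=t_j-t_{j-1}$ be the length of period $j$. We may assume $\mathbb E[\tau]<\infty$. If $T_j>0$, the period ends with a step in layer $j$. It starts at time $0$ or just after a step in a layer below $j$. It therefore contains at most $T_j/L$ steps in each layer $k>j$, and at most $T_j/L+1$ steps in layer $j$.

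The first $t_j$ steps are determined by $\omega_1,\dots,\omega_j$ and the algorithm's random seed. For $k>j$, the expected number of visits to $\omega_k$ during period $j$ is thus at most $q_{jk}\mathbb E[T_j]/L$. Since $N_{t_k}(\omega_k)\ge m$,
$$m\le1+\sum_{j\le k}q_{jk}\,\mathbb E[T_j]/L .$$
So $z_j:=\mathbb E[T_j]/((m-1)L)$ satisfies (3), and $\mathbb E[\tau]\ge(m-1)L\rho$. Some fixed $\omega$ attains this bound, which proves property 1 of Def. 2.

For property 2, modify the algorithm after time $t$: it finishes its lap, then makes $m$ laps through each request as it appears. This takes at most $L+mL^2\le mL(L+1)$ further steps. The modified algorithm has $\mathbb E[\tau]\le t+\delta mL(L+1)$ on every sequence. Applying property 1 to it gives the claim. ∎

For these sequences, $N_t\ge b_t$ holds exactly when $t\ge\tau$. Property 2 therefore also bounds the sample complexity as defined in [1, Def. 1].

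### B.2 Part (c)

Let layer $k$ consist of one state with $k$ actions, for $k=1,\dots,S$. We can take $q_{jk}=1/k$ for $j<k$. With $Z_k:=\sum_{j\le k}z_j$, constraint (3) reads
$$Z_k\ge1+(1-1/k)Z_{k-1}.$$
Induction gives $Z_k\ge(k+1)/2$. ∎

### B.3 Part (a)

A *block* of width $W$ has states $w\in\{0,\dots,W-1\}$ in each of its layers. Action $a\in\{0,\dots,A-1\}$ leads from $w$ to state $(Aw+a)\bmod W$ of the next layer. The block is entered at state $0$, and unreachable states are deleted. All actions in its last layer lead to the entry of the next block.

Give the pair $(w,a)$ the code $Aw+a$. Starting from state $w$ and playing uniform actions within the block, the $u$-th pair visited has code $(A^uw+Y)\bmod AW$, where $Y$ is uniform on $\{0,\dots,A^u-1\}$. Each code therefore has probability at most
$$\Big\lceil\frac{A^u}{AW}\Big\rceil A^{-u}\le\frac1{AW}+A^{-u}.\tag{4}$$

Close a single block with $L$ layers into a loop. By (4), we can take $q_{jk}=1/(AW)+A^{-(k-j)}$ for $j<k$. Summing (3) over $k$ gives
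$$L\le\Big(\frac L{AW}+\frac A{A-1}\Big)\sum_jz_j,$$
which is the stated value of $\rho$.

For the diameter, take distinct states in layers $j$ and $k$. If $k>j$ and $A^{k-j}\ge W$, the second is reachable from the first in $k-j$ steps. Otherwise $k-j\le\lceil\log_AW\rceil-1$, and the route through the initial state has length at most $L+k-j$. ∎

### B.4 Part (b)

Set
$$K:=\lceil3/\varepsilon\rceil,\qquad\ell_0:=\lceil2\log_2K\rceil,\qquad W:=\Big\lfloor\frac{\sqrt{2S(A-1)}}{A(K+1)}\Big\rfloor,\qquad\ell:=\Big\lceil\frac{A^2W}{A-1}\Big\rceil .$$
Since $\sqrt{2S(A-1)}/A\ge\sqrt{S/A}$, we can choose $C$, depending only on $\varepsilon$, so that $W\ge K(\ell_0+1)$. Form a loop from $K$ blocks, where block $r$ has width $rW$ and $\ell_0+\ell$ layers.

*Size.* We have $\ell_0+\ell\le\frac{K+1}K\cdot\frac{A^2W}{A-1}$. The number of states is therefore at most
$$(\ell_0+\ell)\,W\,\frac{K(K+1)}2\le\frac{(AW(K+1))^2}{2(A-1)}\le S .$$
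The number of layers is $L=K(\ell_0+\ell)\le A\sqrt{2S/(A-1)}\le2\sqrt{SA}$. Hence the diameter is at most $4\sqrt{SA}$.

*Hardness.* Let layer $k$ be the $u$-th layer of block $r$. By (4), we can take
$$q_{jk}=\frac1{rAW}+\begin{cases}A^{-(k-j)}&\text{if }j<k\text{ lies in block }r,\\ A^{-u}&\text{if }j\text{ lies in an earlier block.}\end{cases}$$
Let $Z_r$ be the sum of the $z_j$ over the first $r$ blocks. Sum (3) over the last $\ell$ layers of block $r$. Using $\sum_{u>\ell_0}A^{-u}\le K^{-2}$, we get
$$\ell\le\frac{\ell}{rAW}Z_r+\frac A{A-1}(Z_r-Z_{r-1})+K^{-2}Z_K .$$
Multiply by $rAW/\ell$ and use $AW/\ell\le(A-1)/A$:
$$rAW\le(r+1)Z_r-rZ_{r-1}+rK^{-2}Z_K .$$
Summing over $r\le K$ and dividing by $K+1$ gives $AWK/2\le(1+\frac1{2K})Z_K$. Since $W\ge K$, the floor in the definition of $W$ costs at most a factor $K/(K+1)$. Therefore
$$Z_K\ge\Big(\frac K{K+1}\Big)^3\sqrt{S(A-1)/2}\ge(1-\varepsilon)\sqrt{S(A-1)/2}.\qquad∎$$

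## C Proof of Lemma 2

For the table $(y^i)$, admissibility bounds the total duration assigned to $i$ by $R_ib_i$. The total is at most $U(b)$, and Lem. 1 concludes. We now treat the table (1).

**The design.** If $p_ih=h(s(i))$ for all $i$, the set of maximizers of $h$ is closed under every action, so $h$ is constant by Asm. 1. The flow equations thus have rank $S-1$, and $d:=\dim\mathcal V\le n-S+1$.

The set $\mathcal G$ is convex and compact, and contains $yy^\top$ for every flow $y$. The objective in (1) is upper semicontinuous. It is finite at the average of $yy^\top$ over a basis of $\mathcal V$ made of flows, since no coordinate vanishes on all of $\mathcal V$. So a maximizer $G$ exists, has range $\mathcal V$, and has positive diagonal. In particular, each $x^i$ is a well-defined flow.

Let $G^+$ be the pseudo-inverse of $G$. The derivative of the objective in the direction $yy^\top-G$ is nonpositive, which means that
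$$y^\top G^+y+\sum_i\frac{y_i^2}{G_{ii}}\le d+n\qquad\text{for all }y\in\Lambda.\tag{5}$$

**The potential.** Let $\alpha_k:=u_k/\mu_{i_k}$ and $v:=\sum_k\alpha_ke_{i_k}$. The total duration is $T:=\sum_ku_k=\langle\mu,v\rangle$, and $F_k=G\sum_{l\le k}\alpha_le_{i_l}$. By symmetry of $G$,
$$v^\top Gv=\sum_k\alpha_k\big(F_{k-1}(i_k)+F_k(i_k)\big).$$

Fix $k$, write $i=i_k$, and let $\sigma_k$ be the sum of the $\alpha_l$ with $l>k$ and $i_l=i$. The entries of $G$ are nonnegative, so admissibility at the last occurrence of $i$ gives
$$F_k(i)\le b_i-G_{ii}\sigma_k,\qquad F_{k-1}(i)\le b_i-G_{ii}(\sigma_k+\alpha_k).$$
Since $\sum_{k:i_k=i}\alpha_k(2\sigma_k+\alpha_k)=v_i^2$, we obtain
$$v^\top Gv+\sum_iG_{ii}v_i^2\le2\langle v,b\rangle\le2\theta\langle v,y\rangle,\tag{6}$$
where $\theta:=\varphi(b)$ and $y$ is a flow with $b\le\theta y$.

**Two bounds on $\theta\langle v,y\rangle$.** First, completing the square in each coordinate gives
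$$\theta\langle v,y\rangle\le\sum_iG_{ii}v_i^2+\frac{\theta^2}4\sum_i\frac{y_i^2}{G_{ii}}.\tag{7}$$

Second, let $w:=v-T\mathbf 1$. From $\mu=G\mathbf 1$ and $\langle\mathbf 1,\mu\rangle=\langle\mathbf 1,y\rangle=1$ we get
$$\langle v,y\rangle=T+\langle w,y-\mu\rangle,\qquad w^\top Gw=v^\top Gv-T^2,\qquad(y-\mu)^\top G^+(y-\mu)=y^\top G^+y-1 .$$
The vector $y-\mu$ lies in the range of $G$, so completing the square gives
$$\theta\langle v,y\rangle\le\theta T+v^\top Gv-T^2+\frac{\theta^2}4\big(y^\top G^+y-1\big).\tag{8}$$

Adding (7) and (8), then applying (5) and (6), yields
$$T^2-\theta T\le\frac{\theta^2}4(n+d-1)\le\frac{\theta^2}4(2n-S).$$
Hence $T\le\frac\theta2\big(1+\sqrt{2n-S+1}\big)$. ∎

## D Proof of Theorem 3

**Confidence sets.** The empirical law $\hat q$ of $N$ independent samples from a distribution $q$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\hat q\|q)>x)\le(N+1)^Se^{-Nx}$ [10, Thm. 11.2.1]. By a union bound, the following event $\mathcal E$ has probability at least $1-\delta/2$: for every pair $i$ and every $N\ge1$, the empirical law of the first $N$ samples of $i$ is within KL divergence $\beta_\delta(N)/N$ of $p_i$.

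Recall that $\mathrm{Hel}\le\min\{2,\mathrm{KL}\}$ and that $\sqrt{\mathrm{Hel}}$ is a metric. On $\mathcal E$, every epoch starting before time $T$ therefore satisfies
$$p_i\in\mathcal Q_i,\qquad\mathrm{Hel}(p_i,q)\le4\beta_\delta(T)/N^+(i)\quad\text{for all }q\in\mathcal Q_i .\tag{9}$$

Here and below, $N$ without a subscript denotes the counts at the start of the current epoch, and $i_t$ is the pair played at step $t$. The $c$-th visit to $i$ occurs in an epoch with $N^+(i)\ge c/2$. Hence
$$\sum_{t\le T}1/N^+(i_t)\le2n(1+\ln T).\tag{10}$$
A stage ending by time $T$ contains at most $1+n(1+\log_2T)$ epochs.

**Planning.** The sets $\mathcal Q_i$ are compact and contain distributions of full support. The optimistic discounted values thus have uniformly bounded span, and a subsequential limit as the discount tends to $1$ solves (2).

Suppose $p_i\in\mathcal Q_i$ for all $i$. Then $g+h(s(i))\ge r(i)+p_ih$. Averaging over a flow gives
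$$g\ge\langle r,y\rangle\qquad\text{for all }y\in\Lambda,\tag{11}$$
and in particular $g>0$. Since $r\ge0$, we also have $p_ih-h(s(i))\le g$. Following a shortest path from a minimizer of $h$ to a maximizer gives $\max h-\min h\le gD$.

Write $\bar r_t:=r(i_t)/g$, using the $r$ and $g$ of the current epoch.

**Lemma 4.** There is an absolute constant $c$ for which the following holds. With probability at least $1-\delta$, the event $\mathcal E$ occurs and, for every $T\ge2$, each stage $J$ completed by time $T$ satisfies
$$|J|\le2\sum_{t\in J}\bar r_t+\Gamma(T),\qquad\Gamma(T):=c\,DSn\ln^2(nT/\delta).$$

*Proof.* Consider a step $t$ in an epoch whose confidence sets contain $p$. Let $i=i_t$, let $q$ be the maximizer in (2), and set
$$\psi:=1+\frac{h-\min h}{gD}\in[1,2],\qquad\nu:=q\psi=\psi(s_t)+\frac{1-\bar r_t}D .$$
Let $f:=\psi-\nu$, $V_t:=p_if^2$ and $\chi_t:=\mathrm{Hel}(p_i,q)$. We have $qf=0$ and $|f|\le1$. From the identity
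$$p_i-q=2\sqrt{p_i}\,(\sqrt{p_i}-\sqrt q)-(\sqrt{p_i}-\sqrt q)^2$$
and Cauchy–Schwarz, $|p_if|\le2\sqrt{\chi_tV_t}+\chi_t$. Therefore
$$p_i\psi^2-\nu^2=V_t+2\nu\,p_if\ge V_t-8\sqrt{\chi_tV_t}-4\chi_t\ge V_t/2-36\chi_t .$$
By convexity, $\nu^2\ge\psi(s_t)^2+(2-4\bar r_t)/D$. With $\xi_t:=p_i\psi^2-\psi(s_{t+1})^2$, these combine to give
$$\frac{2-4\bar r_t}D\le\psi(s_{t+1})^2-\psi(s_t)^2+36\chi_t+\xi_t-V_t/2 .\tag{12}$$

Set $\xi_t=V_t=0$ in all other epochs and after halting. Given the past, $\xi_t$ is centered, satisfies $|\xi_t|\le3$, and has variance at most $p_i(\psi^2-\nu^2)^2\le16V_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp((\xi_t-V_t/2)/32)$ is at most $1$.

Let $\delta_k:=\delta/(2(k+1)(k+2))$. By Markov's inequality, with probability at least $1-\delta/2$, the sum of $\xi_t-V_t/2$ over stage $k$ is at most $32\ln(1/\delta_k)$ for every $k$.

On this event and $\mathcal E$, sum (12) over $J$. The differences of $\psi^2$ contribute at most $3$ per epoch. By (9) and (10), $\sum_t\chi_t\le8n\beta_\delta(T)(1+\ln T)$. Multiplying by $D/2$ proves the lemma. ∎

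**End of the proof.** Work on the event of Lem. 4. Let $T\ge4$ be a power of $4$ with $T\le\tau$. Let $\theta:=\varphi(\bar b)$, choose a flow $y$ with $\bar b\le\theta y$, and define the nonempty set
$$I:=\{i:N_{T/2}(i)<\bar b_i\}.$$

*The service stage $(T/2,T]$.* Every target $i$ lies in $I$. Applying (11) to $y^i$ gives $g\ge1/R_i$. An epoch targeting $i$ starts with $N(i)<\bar b_i$, so it ends with count at most $2\bar b_i$. Such epochs thus contain at most $2\bar b_i$ visits to $i$ in total. By Lem. 4 and Lem. 1,
$$T/2\le4\sum_{i\in I}R_i\bar b_i+\Gamma(T)\le4\min\{U(\bar b),\,|I|\theta\}+\Gamma(T).$$

*The prefetching stage $(T/4,T/2]$.* For $i\in I$ we have $N^+(i)\le\bar b_i\le\theta y_i$. So (11) gives $g\ge|I|/\theta$. By Lem. 4 and (10),
$$T/4\le\frac{4n\theta(1+\ln T)}{|I|}+\Gamma(T).$$

If $T\ge8\Gamma(T)$, these inequalities give $T\le11\min\{U(\bar b),|I|\theta\}$ and $T\le32n\theta(1+\ln T)/|I|$. Multiplying them eliminates $|I|$. In all cases,
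$$T\le8\Gamma(T)+\min\Big\{11\,U(\bar b),\ 19\,\theta\sqrt{n(1+\ln T)}\Big\}.$$
This bounds every power of $4$ in $[4,\tau]$, and hence bounds $\tau$ up to a factor $4$. The second display of Thm. 3 follows from Lem. 1, $R_i\le D_{s(i)}+1$ and $\bar B\le\mathrm{OPT}(\bar b)$. ∎

## E Proof of Theorem 2

For kernels $q$ and $q'$, write $\|q-q'\|:=\max_i\|q_i-q_i'\|_1$, and let $D(q)$ be the diameter of $q$.

**Lemma 5.** Suppose $\|q-q'\|\le\eta$ and $D(q)\le\Delta$.

1. If $\eta D(q)\le1$, then $D(q')\le(1+\eta D(q))\,D(q)$.
2. Let $x$ be a flow of $q$ with all entries at least $\kappa>0$, and let $\lambda:=2\Delta^2/\kappa$. Running $\pi_x$ under $q'$ for $H$ steps from any state gives $\|\mathbb E[N_H]-Hx\|_\infty\le\lambda(1+H\eta)$. Moreover, $q'$ has a flow $x'$ with $\|x'-x\|_\infty\le\lambda\eta$.

*Proof.* 1. Follow a shortest-path policy of $q$ under $q'$. The $q$-distance to the goal decreases in expectation by at least $1-\eta D(q)/2$ per step. Hence $D(q')\le D(q)/(1-\eta D(q)/2)$, which implies the claim.

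2. Under $q$, the policy $\pi_x$ is irreducible, with stationary pair distribution $x$. Fix a pair $j$ and let
$$f(s):=x_j-\sum_a\pi_x(a|s)\,\mathbb 1\{(s,a)=j\}.$$
This function has stationary mean zero and $|f|\le1$. So there is an $h$ with $\mathbb E[h(s')\mid s]-h(s)=f(s)$ under $q$ and $\pi_x$. Normalize $\min h=0$ and write $\sigma:=\max h$. At stationarity,
$$\mathbb E\big[(h(s')-h(s))^2\big]=-2\,\mathbb E[h(s)f(s)]\le2\sigma .$$
By Jensen's inequality, $\kappa\,(q_ih-h(s(i)))^2\le2\sigma$ for every $i$. Following a shortest path from a minimizer of $h$ to a maximizer gives $\sigma\le\Delta\sqrt{2\sigma/\kappa}$, that is, $\sigma\le\lambda$.

Under $q'$, the expected increment of $h$ at $s$ is within $\lambda\eta$ of $f(s)$. Summing over $H$ steps gives the first claim. For the second, take a limit point of $\mathbb E[N_H]/H$ as $H\to\infty$, which is a flow of $q'$. ∎

Below, "poly" denotes a polynomial in $n$, $D$, $1/\varepsilon$ and $\ln(1/\delta)$.

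**Estimation.** Work on the event of Lem. 4 at confidence $\delta/2$. By Pinsker's inequality,
$$\|\hat p-p\|\le\eta_r:=\sqrt{2\beta_{\delta/2}(2^r)/2^r}\qquad\text{for every }r .$$
Once $\eta_r\le1/H(4D)$, Lem. 5 gives $\hat D\le2D$, and the stopping test passes. The requirement passed to ALT is therefore bounded by poly. By the pathwise bound of App. D, Step 1 lasts poly steps.

When Step 1 stops, write $\eta=\eta_r$, $\kappa=\kappa(\Delta)$, $H=H(\Delta)$ and $\lambda=2\Delta^2/\kappa$. The test gives $\eta\le1/H$, so
$$\eta\Delta\le\gamma,\qquad\lambda\eta\le\kappa,\qquad\lambda(1+H\eta)\le\kappa H .\tag{13}$$
Applying the first part of Lem. 5 from $\hat p$ to $p$ gives $D\le\Delta$. Applying it from $p$ to $\hat p$ then gives $\hat D\le(1+\gamma)D$.

Let $\rho:=\min\{D+1,S,\rho_0\}$. The table chosen in Step 2 thus satisfies Lem. 2 for $\hat p$ with ratio at most $(1+\gamma)\rho$.

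**Comparing flow costs.** Let $\hat\varphi$ be the flow cost for $\hat p$. Choose a flow $y$ of $p$ with $\bar b\le\varphi(\bar b)y$. The flow $(1-\gamma)y+\frac\gamma n\sum_iy^i$ dominates $(1-\gamma)y+\kappa\mathbf 1$. By Lem. 5 and (13), $\hat p$ has a flow dominating $(1-\gamma)y$. Hence
$$\hat\varphi(\bar b)\le\varphi(\bar b)/(1-\gamma).\tag{14}$$

**Execution.** Let $i_k$ be the target of the $k$-th run of $H$ steps in Step 3. Let $Y_k(j)$ be the number of visits to $j$ in that run, completing the last run if necessary. The flow used in run $k$ dominates $(1-\gamma)x^{i_k}+\kappa\mathbf 1$. By Lem. 5 and (13), the conditional mean of $Y_k(j)$ is at least $(1-\gamma)Hx^{i_k}_j$.

Any random variable $Y\in[0,H]$ satisfies $\mathbb E[e^{-\gamma Y/H}]\le\exp(-\gamma(1-\gamma)\mathbb E[Y]/H)$. Set $F_k:=H\sum_{l\le k}x^{i_l}$ and $c_0:=(H/\gamma)\ln(2n/\delta)$. Ville's inequality and a union bound over $j$ show that, with probability at least $1-\delta/2$,
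$$\sum_{l\le k}Y_l(j)\ge(1-\gamma)^2F_k(j)-c_0\qquad\text{for all }k\text{ and }j .$$

At the start of run $k$, pair $i_k$ has fewer than $\bar b_{i_k}$ visits. The sequence $(i_k,H)_k$ is therefore $b'$-admissible for
$$b':=(1-\gamma)^{-2}(\bar b+c_0\mathbf 1)+H\mathbf 1 .$$
By Lem. 2, (14) and $\hat\varphi(\mathbf 1)\le n(\hat D+1)$, Step 3 lasts at most
$$(1+\gamma)\rho\,\hat\varphi(b')\le\frac{1+\gamma}{(1-\gamma)^3}\,\rho\,\varphi(\bar b)+\mathrm{poly}$$
steps. Finally, $(1+\gamma)(1-\gamma)^{-3}\le1+\varepsilon$, and $\varphi(\bar b)\le\mathrm{OPT}(\bar b)+D$ by Lem. 1. ∎
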